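# OPTIMALITY CONDITIONS OF HIGHER DEGREE AND A STRENGTHENED MAXIMUM CONDITION FOR A TIME-OPTIMAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The second order optimality principle of Agrachev and Gamkrelidze is strengthened for control-affine systems with fixed end-points, a vector control and a convex control set. Consider an arc on which the optimal control is smooth. Suppose that the Legendre forms of order at most $2k-3$ vanish there on a subspace of two-sided control directions, for every adjoint solution annihilating the largest subspace of the first order cone. Then one multiplier, the same for all such arcs, satisfies the Legendre equalities of order up to $k-1$ with one argument in any admissible direction on which the Hamiltonians of these adjoint solutions are constant. For $k\ge2$ it also annihilates the cubic brackets of order up to $k-1$ and satisfies an inequality of degree four (five if $k=2$). In corank one, the loss in the maximum condition is bounded below by powers of the Legendre forms. Examples show that the range $k-1$ and the exponents are exact.

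Bibliography: 15 titles.

The main theorem of Agrachev and Gamkrelidze [1, Theorem 2.2] concerns a time-optimal control with values in a polyhedron. If the Legendre forms of order less than $m$ vanish for all multipliers on the face containing the control, then, for one multiplier, the form of order $m$ vanishes or has a definite sign on that face. A related result is due to Krener [2]. The index theorems of Milyutin [3] and of Agrachev and Gamkrelidze [4] (see also [5, Chapter 20]) later provided a multiplier whose second variation has finite index, so that the vanishing need only be assumed for this multiplier. These results concern the second variation on the face. It is remarked in [1, §3] that the third variation gives nothing without further assumptions.

We show that such a degeneracy also forces conditions of higher degree, and conditions in directions leaving the face. No normality is required in Theorem 2.1. The hypothesis of [1] is changed in one respect: the new conditions use the largest subspace of the first order cone, and not that of its closure. This makes no difference when the cone is closed, and it cannot be avoided in general.

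The closest earlier work is the following. The third variation on singular controls was studied by Skorodinskii [6]. Dmitruk [7] found an inequality joining it to the Legendre form of order one; assertion (D) below is a counterpart for higher orders. The tests of Sussmann [8] and of Bianchini and Stefani [9] require obstructing brackets to be neutralized by brackets of lower weight at the same point. Here they may be compensated anywhere along the trajectory. The weights and the symmetries of a free nilpotent Lie algebra that we use come from [8]. For scalar controls at an equilibrium, the competition between quadratic and higher brackets is analysed by Beauchard and Marbach [10], whose use of interpolation inequalities we follow in §5. Higher order Goh conditions for driftless systems in corank one are given in [11]. For constrained controls, Goh conditions between components that are off their bounds are proved in [12], and conditions of Goh and Legendre–Clebsch type for controls not in the interior in [13].

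In §1 we develop the calculus of packets. The results are stated in §2 and proved in §§3 and 4. The examples are in §5.

## §1. Singular windows, closed packets, and their Lie expansions

Consider the equation
$$\dot x=g(t,x)+G(t,x)u,\qquad x\in\mathbf R^n,\quad u\in U\subset\mathbf R^r,\tag{1.1}$$
where $g,G$ are infinitely differentiable and $U$ is convex. Controls are square-integrable. Fix a solution $\tilde u(t),\tilde x(t)$, $0\le t\le a$. It is *time-optimal* if no solution leaving $\tilde x(0)$ at time $0$ reaches $\tilde x(a)$ before time $a$. A *perturbation* is a function $v$ such that $\tilde u+v$ is a control. Let $\mathcal W$ be the linear space of those $v$ for which $\pm cv$ are perturbations for some $c>0$.

Take $\tilde x(a)$ as the origin. Let $P_t$ be the flow of (1.1) with control $\tilde u$ from time $t$ to time $a$. In the variable $z=P_t(x)$ the perturbed equation is
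$$\dot z=X_t(z)v(t),\qquad X_t=(P_t)_*G(t,\cdot).\tag{1.2}$$
The field $X_t$ is smooth on a fixed ball about $0$, and its $z$-derivatives are continuous in $t$. The *flow of $v$* is the map $\Phi:z(0)\mapsto z(a)$, considered on a smaller ball. We have
$$\Phi(0)=Av+Q(v)+O(\|v\|_{L^1}^3),\qquad Av=\int_0^aX_t(0)v(t)\,dt,\tag{1.3}$$
where the second variation $Q(v)=Q(v,v)$ comes from a symmetric bilinear map bounded on $L^1$.

Let $K$ be the convex cone generated by the vectors $Av$, where $v$ is a perturbation, and put $M=K\cap(-K)$. The *corank* is the codimension of $M$. The solutions of the adjoint equation are $\psi(t)=\chi\,\partial_xP_t(\tilde x(t))$, where $\chi=\psi(a)$ is a row vector. Put
$$\Psi=\{\psi\ne0:\ \chi K\le0\},\qquad \Psi^0=\{\psi:\ \chi M=0\}.$$
Thus $\Psi$ is the set of multipliers of the maximum principle, and $\Psi\subset\Psi^0$. If $K$ is closed, then $\Psi^0$ is the linear span of $\Psi$. This is so, for example, in corank one, and also when $\tilde u$ keeps a positive distance from the boundary of $U$.

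A *window* is a pair $(O,V)$ with the following properties: $O\subset(0,a)$ is an open interval on which $\tilde u$ is infinitely differentiable; $V$ is a convex neighborhood of zero in a subspace $R\subset\mathbf R^r$; and $\tilde u(t)+V\subset U$ for $t\in O$. If $U$ is a polyhedron and $\tilde u$ is smooth near $\sigma$, there is a window around $\sigma$ in which $R$ is any prescribed subspace parallel to the smallest face containing $\tilde u(\sigma)$.

We use the bracket $[Y,Z]=Z_xY-Y_xZ$, and on $O$ we put $\mathcal DY=\partial_tY+[g+G\tilde u(t),Y]$. Then $\partial_t^jX_tp=(P_t)_*\mathcal D^j(Gp)$. The Legendre operators are, as in [1, (4.11)],
$$\mathfrak L_j(\sigma)[p_1,p_2]=[\mathcal D^j(Gp_1),Gp_2](\sigma,\tilde x(\sigma)),\qquad p_1,p_2\in\mathbf R^r.$$
A window is *$k$-singular*, $k\ge1$, if
$$\psi(\sigma)\mathfrak L_j(\sigma)[p_1,p_2]=0\quad\forall\psi\in\Psi^0,\ \sigma\in O,\ p_1,p_2\in R,\ 0\le j\le2k-3.\tag{1.4}$$
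Every window is 1-singular. Condition (1.4) is the hypothesis of [1, Theorem 2.2] for $m=2k-2$, with $\Psi^0$ in place of $\Psi$.

Fix a $k$-singular window. Take the free Lie algebra on the symbols $D^ip$, $i\ge0$, which are linear in $p\in R$, and extend $D$ to a derivation. A bracket of $D^{i_1}p_1,\dots,D^{i_d}p_d$ has *degree* $d$ and *order* $j=i_1+\dots+i_d$. Such brackets span a space $\mathfrak n_{d,j}$. Discarding the components with $d+j>4k$, we obtain a nilpotent Lie algebra $\mathfrak n$.

For $b\in\mathfrak n$, let $b_\sigma$ be the vector field obtained by substituting $\partial_t^iX_tp|_{t=\sigma}$ for $D^ip$. Then $(Db)_\sigma=\partial_\sigma b_\sigma$. Put
$$\langle\psi,b\rangle_\sigma=\psi(a)\,b_\sigma(0).$$
This is $\psi(\sigma)$ applied to the corresponding bracket of the fields $\mathcal D^i(Gp)$ at $(\sigma,\tilde x(\sigma))$. From (1.4) and the identity
$$[D^ip_1,D^{l+1}p_2]=D[D^ip_1,D^lp_2]-[D^{i+1}p_1,D^lp_2]\tag{1.5}$$
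we obtain, by induction on $l$,
$$b_\sigma(0)\in M\quad\text{for }b\in\mathfrak n_{2,j},\ j\le2k-3,\quad\text{and for }b\in D\mathfrak n_{2,2k-3}.\tag{1.6}$$

A *packet* is a bounded, piecewise continuous function $q:\mathbf R\to R$ with compact support. In the group $\exp\mathfrak n$, solve
$$\dot S=S\,e^{tD}q(t),\qquad S(-\infty)=1,$$
and write $S(q)=S(+\infty)=\exp\Lambda(q)$, with components $\Lambda_{d,j}(q)\in\mathfrak n_{d,j}$. This is Chen's logarithm [14]. Changes of variable give
$$\begin{gathered}\Lambda(q(\cdot-\tau))=e^{\tau D}\Lambda(q),\qquad \Lambda_{d,j}(\alpha q(\cdot/\beta))=\alpha^d\beta^{d+j}\Lambda_{d,j}(q)\quad(\beta>0),\\ \Lambda_{d,j}(-q(-\,\cdot))=(-1)^{j+1}\Lambda_{d,j}(q).\end{gathered}\tag{1.7}$$
If the support of $q'$ lies to the right of that of $q$, we say that $q'$ is *appended* to $q$. Then $S(q+q')=S(q)S(q')$.

Given an integer $\theta\ge1$, assign to $\mathfrak n_{d,j}$ the *weight* $\theta d+j$.

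**PROPOSITION 1.1.** *Suppose that $\Lambda(q)$ has no components of weight less than $w_0$. Then the flow of $v(t)=\beta^{\theta-1}q((t-\sigma)/\beta)$ satisfies*
$$\Phi=\mathrm{id}+\sum_{d,j}\beta^{\theta d+j}\Lambda_{d,j}(q)_\sigma+O(\beta^{2w_0}+\beta^{4k+1})$$
*in $C^1$ as $\beta\to0$, uniformly for $\sigma$ in compact subsets of $O$.*

PROOF. Iterate the integral form of (1.2) $4k$ times. The remainder is $O(\|v\|_{L^1}^{4k+1})=O(\beta^{4k+1})$ in $C^1$. Expand each factor $X_t$ by Taylor's formula at $\sigma$. A term with $d$ factors and $j$ time derivatives carries $\beta^{\theta d+j}$, so the terms with $d+j>4k$ join the remainder. The other terms are those of $S(q)=1+\Lambda+\Lambda^2/2+\cdots$, acting as differential operators on the identity map. The powers $\Lambda^2,\Lambda^3,\dots$ contribute $O(\beta^{2w_0})$. ∎

Call $q$ *closed* if $\Lambda_{1,j}(q)=0$ for all $j$ and $\Lambda_{2,0}(q)=0$, that is, if
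$$\int t^iq(t)\,dt=0\quad(0\le i<4k),\qquad\iint_{s<t}q(s)\wedge q(t)\,ds\,dt=0.$$
For a closed packet we may take $w_0=2\theta+1$. Appending a closed packet to a closed packet gives a closed packet. By the Campbell–Hausdorff formula, all components of $\Lambda$ are then added, except possibly those with $d=4$, $j\ge2$, with $d=5$, $j\ge1$, or with $d\ge6$. These exceptions have weight at least $4\theta+2$.

For $k\ge2$ put
$$\mathfrak c=\bigoplus_{j\le k-1}\mathfrak n_{3,j},\qquad\mathfrak e=\mathfrak n_{4,0}\oplus(\mathfrak n_{2,2k-2}/D\mathfrak n_{2,2k-3}),$$
and let $c(q)$, $e(q)$ be the images of $\Lambda(q)$ in these spaces. Both are additive when closed packets are appended. Under translation $e(q)$ is unchanged, while $c(q)$ is multiplied by $e^{\tau D}$, where $D^k=0$ on $\mathfrak c$.

**PROPOSITION 1.2.** *Let $k\ge2$. Every element of $\mathfrak c\oplus\mathfrak e$ equals $(c(q),e(q))$ for some closed packet $q$, whose support may be required to lie to the right of any given point. If the element belongs to a single one of the summands listed above, $q$ may be taken with values in $V$.*

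PROOF. Let $\mathfrak a$ be the sum of the $\mathfrak n_{d,j}$ with $d\ge2$ and $(d,j)\ne(2,0)$. We first show that, for any interval $J$, the elements $\Lambda(q)$ of closed packets supported in $J$ fill a set with nonempty interior in $\mathfrak a$.

The fields $\partial_t+Se^{tD}p$, $p\in R$, are bracket generating on $\mathbf R\times\exp\mathfrak n$, since their brackets include the fields $Se^{tD}D^ip$. By Krener's theorem [5, Chapter 8], the attainable set of a bracket generating family has nonempty interior. Hence the elements $S(q)$, for $q$ supported in the left half of $J$, fill an open set.

Fix one such $q$, with $S(q)$ in this open set. We can close it by appending a packet $q'$ in the right half of $J$. First cancel its moments. Then cancel $\Lambda_{2,0}$ by packets $\varphi p_1+\dot\varphi p_2$, where $\varphi$ is a smooth scalar function with vanishing moments; for these $\Lambda_{2,0}=-(\int\varphi^2)[p_1,p_2]$. Right multiplication by $S(q')$ takes the open set to a neighborhood of a point of $\exp\mathfrak a$. This proves the claim.

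In particular, we can choose closed packets $q_i$, in successive disjoint intervals to the right of the given point, so that the $c(q_i)$ form a basis of $\mathfrak c$. Since $c(\sum\alpha_iq_i)=\sum\alpha_i^3c(q_i)$, every value of $c$ is attained.

The values of $e$ on closed packets are stable under addition, and also under negation by the last formula in (1.7). They form a subgroup with nonempty interior, so they fill $\mathfrak e$. For large $\tau$, replacing $q$ by $q-q(\cdot-\tau)$ doubles $e(q)$ and multiplies $c(q)$ by $1-e^{\tau D}$. After $k$ such steps $c$ vanishes. Thus every value of $e$ is attained with $c=0$, and appending such a packet proves the first assertion.

For the second, replace $q$ by $\alpha q(\cdot/\beta)$, with $\alpha$ small and $\alpha^d\beta^{d+j}=1$. ∎

## §2. Statement of the optimality principle

We write $G(\sigma)=G(\sigma,\tilde x(\sigma))$.

**THEOREM 2.1 (OPTIMALITY PRINCIPLE).** *Let $\tilde u,\tilde x$ be time-optimal. There exists $\tilde\psi\in\Psi$ that satisfies* (A) *and, for every $k\ge1$, every $k$-singular window $(O,V)$ and every $\sigma\in O$, satisfies* (B)–(D).

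(A) *The form $\tilde\psi(a)Q$ is nonpositive on a subspace of finite codimension in $\mathcal W$.*

(B) *Let $u:O\to U$ be continuous, and suppose that $\psi(t)G(t)(u(t)-\tilde u(t))=0$ for all $t\in O$ and $\psi\in\Psi^0$. Then*
$$\tilde\psi(\sigma)\mathfrak L_j(\sigma)[p,u(\sigma)-\tilde u(\sigma)]=0\qquad\forall p\in R,\quad0\le j\le k-1.$$

(C) *If $k\ge2$, then $\langle\tilde\psi,b\rangle_\sigma=0$ for every $b$ in*
$$\mathfrak n_{2,2k-2}\oplus\mathfrak n_{3,0}\oplus\dots\oplus\mathfrak n_{3,k-1}\oplus\mathfrak n_{4,0}.$$

(D) *If $k\ge2$, then every closed packet $q$ with values in $V$ satisfies*
$$\Omega(q):=\Omega_2+\Omega_3+\Omega_4+\Omega_5\le0,\tag{2.1}$$
*where*
$$\Omega_2=\langle\tilde\psi,\Lambda_{2,2k-1}(q)\rangle_\sigma,\quad\Omega_3=\langle\tilde\psi,\Lambda_{3,k}(q)\rangle_\sigma,\quad\Omega_4=\langle\tilde\psi,\Lambda_{4,1}(q)\rangle_\sigma,$$
*and $\Omega_5=\langle\tilde\psi,\Lambda_{5,0}(q)\rangle_\sigma$ for $k=2$, $\Omega_5=0$ for $k\ge3$. If $k\ge3$, then for every closed packet*
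$$\Omega_2\le0,\qquad\Omega_4\le0,\qquad\Omega_3^2\le4\Omega_2\Omega_4.\tag{2.2}$$

Assertion (A) is known in substance [3], [4], and the quadratic part of (C) is the classical condition of even order. They are included because the same multiplier must satisfy the other assertions. The classical sign condition of order $2k-1$ is the inequality $\Omega_2\le0$, which is the limit of (2.1) at small amplitude.

For example, suppose that the forms of order $0$ and $1$ vanish on the window for all $\psi\in\Psi^0$. Then $\tilde\psi$ annihilates all brackets of three or four fields $Gp_i$, and all brackets $[Gp_1,[Gp_2,\mathcal D(Gp_3)]]$, with $p_i\in R$.

**PROPOSITION 2.1.** *If $U$ is a polyhedron, then* (A) *implies the conclusion of* [1, Theorem 2.2] *as soon as the forms* (2.17) *of that paper vanish for the single function $\psi=\tilde\psi$.*

PROOF. Suppose that the conclusion fails at $\hat\sigma$ for the order $m$. Let $q$ be a bounded function on $[-1,1]$, parallel to the face at $\hat\sigma$, whose first $m+1$ moments vanish. By [1, Propositions 1.2 and 1.3],
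$$\tilde\psi(a)Q\big(q((\cdot-\hat\sigma)/\beta)\big)=\beta^{m+2}\big(\omega(q)/m!+o(1)\big),$$
where the kernel of the Legendre form $\omega$ is $(s-t)^m$ times a constant bilinear form on $s<t$. By the proof of [1, Proposition 2.2], failure means that $\omega(q)>0$ for some such $q$. Contracted copies of $q$ on disjoint intervals also have $\omega>0$, and they are mutually $\omega$-orthogonal because of the moment conditions. Hence $\tilde\psi(a)Q$ is positive definite on subspaces of $\mathcal W$ of arbitrarily large dimension. This contradicts (A). ∎

In corank one, (B) has a quantitative form, in which nothing is assumed about the point $u$.

**THEOREM 2.2 (STRENGTHENED MAXIMUM CONDITION).** *Let $\tilde u,\tilde x$ be time-optimal and of corank one, and let $(O,V)$ be a $k$-singular window. Put*
$$\gamma_{1,0}=3,\qquad\gamma_{k,0}=2\quad(k\ge2),\qquad\gamma_{k,j}=\frac{4k-3}{2k-2j-1}\quad(1\le j\le k-1).$$
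*For every compact $J\subset O$ and bounded $U'\subset U$ there is $c>0$ such that*
$$\tilde\psi(\sigma)G(\sigma)(\tilde u(\sigma)-u)\ \ge\ c\,\big|\tilde\psi(\sigma)\mathfrak L_j(\sigma)[p,u-\tilde u(\sigma)]\big|^{\gamma_{k,j}}\tag{2.3}$$
*for all $\sigma\in J$, $u\in U'$, $p\in R$ with $|p|\le1$, and $0\le j\le k-1$.*

The maximum principle says only that the left side of (2.3) is nonnegative. We show in §5 that no exponent $\gamma_{k,j}$ can be lowered, that (B) and the cubic part of (C) fail for the order $k$, and that $\Psi^0$ cannot be replaced by $\Psi$.

## §3. Proof of Theorem 2.1

Let $\mathcal E$ be a set of positive numbers accumulating at zero. A vector $\xi$ is a *local variation* at $\sigma\in(0,a)$ along $\mathcal E$ if there are perturbations $v_{\varepsilon,\lambda}$, $\varepsilon\in\mathcal E$, $0\le\lambda\le1$, continuous in $\lambda$ in $L^1$, with the following property. As $\varepsilon\to0$, uniformly in $\lambda$, their supports shrink to $\sigma$, their $L^1$ norms tend to zero, and their flows satisfy
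$$\|\Phi-\mathrm{id}\|_{C^1}=o(\sqrt\varepsilon),\qquad\Phi(0)\in\lambda\varepsilon\xi+M+o(\varepsilon).\tag{3.1}$$
The displacement along $M$ may be much larger than $\varepsilon$. The next lemma, proved at the end of the section, removes it. Compensation by first order variations is the idea of the lemma in [1, §3], but there the amplitude of a packet could be made arbitrarily small relative to its width.

**LEMMA.** *Let $\xi_1,\dots,\xi_l$ be local variations at distinct points along the same set $\mathcal E$. Let $v_i$ be finitely many elements of $\mathcal W\cap\ker A$ with $Q(v_i,v_{i'})=0$ for $i\ne i'$. If the convex cone generated by $K$, the $\xi_i$ and the $Q(v_i)$ is $\mathbf R^n$, then $\tilde u,\tilde x$ is not time-optimal.*

**Choice of the multiplier and proof of (A).** Let $T$ be the set of vectors every neighborhood of which contains local variations at infinitely many different points, each defined for all small $\varepsilon$. We claim that there are $\chi\ne0$ and a subspace $W\subset\mathcal W$ of finite codimension such that
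$$\chi\le0\quad\text{on }K\cup T\cup Q(W).\tag{3.2}$$

Suppose not. Then for every such $W$ some finite subset of $K\cup T\cup Q(W)$ generates $\mathbf R^n$ as a convex cone. Orthogonality with respect to $Q$ to a finite-dimensional space imposes finitely many linear conditions. We can therefore choose successively finite-dimensional, mutually $Q$-orthogonal subspaces $E_1,\dots,E_{2n^2}$ of $\mathcal W\cap\ker A$ such that each set $S_i=K\cup T\cup Q(E_i)$ generates $\mathbf R^n$.

Bárány's theorem [15] states that if a vector of $\mathbf R^n$ lies in the convex cone generated by each of $n$ sets, then it lies in the cone generated by $n$ elements, one taken from each set. Apply it to the coordinate vectors and their negatives, using a separate group of $n$ sets $S_i$ for each. We obtain elements $s_i\in S_i$ that together generate $\mathbf R^n$. This property survives small changes of the $s_i$. Hence those lying in $T$ can be replaced by local variations at distinct points, and the Lemma contradicts optimality.

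Thus (3.2) holds. Let $\tilde\psi(a)=\chi$. Then $\tilde\psi\in\Psi$, and (A) is proved. We shall use (3.2) in the following form: *if $\xi(\sigma)$ is continuous on $O$ and is a local variation at $\sigma$, for all small $\varepsilon$, for each $\sigma\in O$, then $\chi\xi(\sigma)\le0$.*

**Proof of (C).** Put $\theta=k-1$. The summands of $\mathfrak c\oplus\mathfrak e$ have weight at most $4\theta$. The only other components of weight at most $4\theta$ that a closed packet can have are the quadratic ones in (1.6).

Let $b$ lie in one of the summands in (C), of weight $w$. By Proposition 1.2 there is a closed packet $q$ with values in $V$ for which $(c(q),e(q))$ is the image of $b$. The functions $\beta^{\theta-1}q((t-\sigma)/\beta)$ are perturbations for small $\beta$. By Proposition 1.1 and (1.6),
$$\|\Phi-\mathrm{id}\|_{C^1}=O(\beta^{2\theta+1}),\qquad\Phi(0)\in\beta^wb_\sigma(0)+M+O(\beta^{4\theta+1}).$$
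Take $\beta=(\lambda\varepsilon)^{1/w}$, with the zero perturbation for $\lambda=0$. Since $w<4\theta+1$, (3.1) holds with $\xi=b_\sigma(0)$. Therefore $\langle\tilde\psi,b\rangle_\sigma\le0$. Replacing $b$ by $-b$ gives (C).

**Proof of (D).** Keep $\theta=k-1$. The components entering $\Omega$ are exactly the components of weight $4\theta+1$ of a closed packet.

Suppose first that $c(q)=0$ and $e(q)=0$. Let $b$ be the part of $\Lambda(q)$ of weight $4\theta+1$. Then
$$\Phi(0)\in\beta^{4\theta+1}b_\sigma(0)+M+O(\beta^{4\theta+2}).$$
Since $4\theta+1<2(2\theta+1)$, the choice $\beta=(\lambda\varepsilon)^{1/(4\theta+1)}$ again gives (3.1). Hence $\Omega(q)\le0$.

For the general case we use three properties of $\Omega$ on closed packets.

1. It is additive when packets are appended.
2. It is multiplied by $\rho^{4\theta+1}$ when $q$ is replaced by $q^\rho=\rho^{\theta-1}q(\cdot/\rho)$.
3. It is invariant under translation. Indeed, by (1.7) translation adds multiples of terms $\langle\tilde\psi,D^ib\rangle_\sigma=\partial_\sigma^i\langle\tilde\psi,b\rangle_\sigma$, where $i\ge1$ and $b$ has weight at most $4\theta$. These vanish by (1.6) and (C).

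We now cancel the components of $(c(q),e(q))$ one at a time: first the cubic ones in increasing order, then the two components of $e$. Let $b$ be the component to be cancelled and $w\le4\theta$ its weight. Choose a closed packet $q'$ with values in $V$ and $(c(q'),e(q'))=-b$. Append to $q$ a number $\nu$ of translates of $(q')^\rho$, where $\nu\rho^w=1$.

The new packet has values in $V$. The component $b$ is cancelled, and those already cancelled remain zero, because translation only raises the order of cubic terms. The value of $\Omega$ changes by $\rho^{4\theta+1-w}\Omega(q')$, which is arbitrarily small for large $\nu$. After finitely many steps we reach the case already treated. This proves (2.1).

If $k\ge3$, then $q^\rho$ has values in $V$ for small $\rho$, so (2.1) holds for all closed packets. Applied to $\alpha q$, it gives $\Omega_2+\alpha\Omega_3+\alpha^2\Omega_4\le0$ for all real $\alpha$. This is (2.2).

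**Proof of (B).** We insert a needle variation into a packet. For $0\le j\le k-1$ put
$$(\theta,\mu)=\begin{cases}(1,\ 3/2),&k=1,\\(1,\ 2),&k\ge2,\ j=0,\\(k-1,\ 2k-3/2),&j\ge1,\end{cases}\qquad s=\theta+j.$$
In each case
$$s<\mu\le\min(2s,\,2\theta+1),\qquad\gamma_{k,j}=\frac{\mu}{\mu-s}.\tag{3.3}$$

**PROPOSITION 3.1.** *There is $\kappa>0$ with the following property. Let $\sigma\in O$, $u\in U$, $p\in R$, $|p|\le1$, and put $Y=X_\sigma(u-\tilde u(\sigma))$, $Z=(D^jp)_\sigma$. For small $\beta$ and $0\le\lambda\le1$ there are bounded perturbations, continuous in $\lambda$ in $L^1$ and supported within $O(\beta)$ of $\sigma$, whose flows satisfy*
$$\|\Phi-\mathrm{id}\|_{C^1}=O(\beta^\mu),\qquad\Phi(0)\in\lambda\beta^\mu\big(Y(0)+\kappa\beta^s[Z,Y](0)\big)+M+O(\beta^{2\mu}).\tag{3.4}$$
*All bounds are uniform in $\lambda$, in $p$, in bounded $u$, and in $\sigma$ from a compact subset of $O$.*

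PROOF. We use scalar packets, for which $\mathfrak n_{d,0}=0$ when $d\ge2$. Choose $\varphi_-$ supported in $[-1,0]$ with $\int t^i\varphi_-\,dt=j!\,\delta_{ij}$ for $0\le i<4k$. Choose $\varphi_+$ supported in $[1,\infty)$ so that $\varphi=\varphi_-+\varphi_+$ is closed. If $k\ge2$, arrange also that $c(\varphi)=0$ and $e(\varphi)=0$, using Proposition 1.2. Take $\kappa$ so small that $\kappa\varphi(t)p\in V$ for all $t$ and all $|p|\le1$.

Let $\Phi_-,\Phi_+,\Phi_0$ be the flows of the perturbations $\kappa\beta^{\theta-1}\varphi_\bullet((t-\sigma)/\beta)p$ corresponding to $\varphi_-,\varphi_+,\varphi$. Thus $\Phi_0=\Phi_+\circ\Phi_-$. The part of degree one in $\Lambda(\kappa\varphi_-p)$ is $\kappa D^jp$, and the other components have weight at least $2\theta+1$. By Proposition 1.1 and (3.3), we have in $C^1$
$$\Phi_-=\mathrm{id}+\kappa\beta^sZ+O(\beta^\mu),\qquad\Phi_0=\mathrm{id}+O(\beta^\mu).\tag{3.5}$$
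Moreover,
$$\Phi_0(0)\in M+O(\beta^{2\mu}).\tag{3.6}$$
Indeed, for $k=1$ there are no components of weight below $2\mu=3$. For $k\ge2$, $j=0$, the only one is $\Lambda_{2,1}$, which is covered by (1.6). For $j\ge1$ the weights below $2\mu$ are those up to $4\theta$, and we use (1.6) together with $c(\varphi)=0$, $e(\varphi)=0$.

The packet vanishes on $(\sigma,\sigma+\beta)$. Put $\delta=\lambda\beta^\mu$ and use the control $u$ on $(\sigma,\sigma+\delta)$. The flow of this needle is $\Theta=\mathrm{id}+\delta Y+O(\delta^2)$ in $C^1$. The total flow is
$$\Phi=\Phi_+\circ\Theta\circ\Phi_-=\Phi_0\circ(\Phi_-^{-1}\circ\Theta\circ\Phi_-).$$
The maps $\Phi_-^{\pm1}$ are bounded in $C^2$, so the first estimate in (3.4) follows. Further, by (3.5) and $2s\ge\mu$,
$$\begin{aligned}\Phi_-^{-1}\circ\Theta\circ\Phi_-(0)&=\delta\,(\partial_z\Phi_-(0))^{-1}Y(\Phi_-(0))+O(\delta^2)\\&=\delta\big(Y(0)+\kappa\beta^s[Z,Y](0)\big)+O(\beta^{2\mu}).\end{aligned}$$
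Applying $\Phi_0$ and using (3.5) and (3.6), we obtain the second estimate. ∎

Under the hypothesis of (B), take $u=u(\sigma)$. Then $Y(0)\in M$. Put $\varepsilon=\kappa\beta^{\mu+s}$. Since $s<\mu$, we have $\beta^{2\mu}=o(\varepsilon)$, and (3.4) gives (3.1) with $\xi=[Z,Y](0)$. This vector is continuous in $\sigma$. Hence
$$\tilde\psi(\sigma)\mathfrak L_j(\sigma)[p,u(\sigma)-\tilde u(\sigma)]=\chi[Z,Y](0)\le0.$$
Replacing $p$ by $-p$ proves (B).

PROOF OF THE LEMMA. Let $\pi$ be the orthogonal projection onto $M$. Replacing $\xi_i$ by $\xi_i-\pi\xi_i$ changes neither (3.1) nor the cone, so we assume that $\pi\xi_i=0$. Represent the coordinate vectors and their negatives as elements of the cone. This gives finitely many perturbations $w_i$, a number $c>0$, and continuous nonnegative functions $\lambda_i\le1$, $\alpha_i$, $\nu_i$ on the ball $|\zeta|\le1$ such that
$$F(\zeta):=\sum\lambda_i(\zeta)\xi_i+\sum\alpha_i(\zeta)Aw_i+Q\Big(\sum\sqrt{\nu_i(\zeta)}\,v_i\Big)=c\zeta.$$
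Choose also finitely many perturbations $w_i'$ such that the $Aw_i'$ generate $M$ as a convex cone.

Replace $v_i,w_i,w_i'$ by zero on small neighborhoods of the points $\sigma_1,\dots,\sigma_l$ of the local variations. We check that this is harmless.

- If $w$ is a perturbation with $Aw\in M$, and $w=w^1+w^2$ is its splitting over two complementary sets of times, then $-Aw^1=Aw^2-Aw\in K$. So $Aw^1\in M$. Thus the new vectors $Aw_i'$ lie in $M$, and they still generate $M$ if the neighborhoods are small.
- Fix elements of $\mathcal W$ whose images form a basis of $A\mathcal W$. They retain this property after the same truncation. Small combinations of them restore the equalities $Av_i=0$.

After these changes we may assume that $|F(\zeta)-c\zeta|\le c/4$. For $\eta\in M$, let $w'(\eta)$ be a nonnegative combination of the $w_i'$, with continuous coefficients of size $O(|\eta|)$, such that $Aw'(\eta)=\eta$.

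Let $\Phi_i$ be the flow of the $i$th local variation with parameters $\varepsilon$, $\lambda_i(\zeta)$. Put
$$w=\sqrt\varepsilon\sum\sqrt{\nu_i}\,v_i+\varepsilon\sum\alpha_iw_i+w'\Big(-\pi\sum\Phi_i(0)\Big).$$
For small $\varepsilon$ this is a perturbation, by convexity of $U$. It vanishes on the supports of the local variations, and $\|w\|_{L^1}=O(\sqrt\varepsilon)$. Add the $l$ local perturbations to $w$, and denote the resulting trajectory by $x(t;\zeta)$. It is continuous in $(t,\zeta)$.

The end-point $x(a;\zeta)$ is obtained from $0$ by applying, alternately, the flows of $w$ on the intervals between the $\sigma_i$ and the maps $\Phi_i$. The former are $\mathrm{id}+O(\sqrt\varepsilon)$ in $C^1$. All intermediate points $z$ are therefore $O(\sqrt\varepsilon)$, and at these points (3.1) gives $\Phi_i(z)=z+\Phi_i(0)+o(\varepsilon)$. Since $\Phi_i(0)=o(\sqrt\varepsilon)$, inserting $\Phi_i$ changes the end-point by
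$$(1+O(\sqrt\varepsilon))(\Phi_i(0)+o(\varepsilon))=\Phi_i(0)+o(\varepsilon).$$
By (1.3) and (3.1), uniformly in $\zeta$,
$$x(a;\zeta)=Aw+Q(w)+\sum\Phi_i(0)+o(\varepsilon)=\varepsilon F(\zeta)+o(\varepsilon).$$

Fix $\varepsilon\in\mathcal E$ so small that $|x(a;\zeta)-\varepsilon c\zeta|\le\varepsilon c/2$. For some $a'<a$ we then have $|x(a';\zeta)-\varepsilon c\zeta|\le\varepsilon c$ on the whole ball. By Brouwer's theorem, the map $\zeta\mapsto\zeta-x(a';\zeta)/(\varepsilon c)$ has a fixed point. At this point $x(a';\zeta)=0=\tilde x(a)$, so the solution is not time-optimal. ∎

## §4. Proof of Theorem 2.2

In corank one, $\Psi^0$ is spanned by $\tilde\psi$, and $K$ is either the hyperplane $M=\ker\chi$ or the half-space $\{\chi\le0\}$. Write
$$\Delta=\tilde\psi(\sigma)G(\sigma)(\tilde u(\sigma)-u),\qquad L=\tilde\psi(\sigma)\mathfrak L_j(\sigma)[p,u-\tilde u(\sigma)].$$
By continuity, $\Delta\ge0$ for all $\sigma\in O$ and $u\in U$. If $K=M$, then $\Delta\equiv0$, and (2.3) follows from (B) with constant $u$.

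Let $K$ be the half-space, and suppose that (2.3) fails for some $j$. Put $\gamma=\gamma_{k,j}$. There are $\sigma_\nu\in J$, $u_\nu\in U'$ and $|p_\nu|\le1$ such that $L_\nu>0$ and $\Delta_\nu=o(L_\nu^\gamma)$. We may assume that $\sigma_\nu\to\sigma$. The numbers $L_\nu$ are bounded. Define $\beta_\nu\to0$ and $\varepsilon_\nu\to0$ by
$$\beta_\nu^\mu=\max(\Delta_\nu,\ L_\nu^\gamma/\nu),\qquad\varepsilon_\nu=\kappa\beta_\nu^{\mu+s}L_\nu,$$
and pass to a subsequence on which the $\varepsilon_\nu$ are distinct. By (3.3), $\beta_\nu^{\mu-s}=o(L_\nu)$, and therefore $\beta_\nu^{2\mu}=o(\varepsilon_\nu)$. Proposition 3.1 gives
$$\|\Phi-\mathrm{id}\|_{C^1}=o(\sqrt{\varepsilon_\nu}),$$
$$\chi\Phi(0)=\lambda\beta_\nu^\mu(-\Delta_\nu+\kappa\beta_\nu^sL_\nu)+O(\beta_\nu^{2\mu})=\lambda\varepsilon_\nu+o(\varepsilon_\nu).$$
Hence any vector $\xi$ with $\chi\xi=1$ is a local variation at $\sigma$ along $\{\varepsilon_\nu\}$. Together with $K$ it generates $\mathbf R^n$. The Lemma contradicts optimality, and the theorem is proved. ∎

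## §5. Exactness of the orders, the exponents, and the hypothesis

The first two examples use the system
$$\dot x_1=u_1,\quad\dot x_i=x_{i-1}\ \ (2\le i\le k),\quad\dot y=u_2+b(t)u_3,\quad\dot x_0=1-F,$$
$$F=F_0(x_1,\dots,x_k,y)+F_1(t,x_1,\dots,x_k)u_2,\qquad|u_1|\le1,\quad0\le u_2\le1,\quad|u_3|\le1.$$
Here $b$ is smooth, zero for $t\le2$ and positive for $t>2$. The function $F_0$ vanishes to second order at the origin, and $F_1(t,0)\ge0$. Take $a=3$ and $\tilde u=0$, starting at the origin. Then $x_0=t$ and the other coordinates vanish. This solution is time-optimal if $\int_0^TF\,dt\ge0$ for every trajectory with $T<3$ and $y(T)=0$.

We have $M=\{x_0=0\}$, so the corank is one and $\Psi^0$ is spanned by $\psi=dx_0$. Take the window $O=(0,1)$, with $R$ the $u_1$-axis. Let $G_1,G_2$ be the fields of $u_1,u_2$. By induction, for $i\le k$,
$$\mathcal D^iG_1=(-1)^i(\partial_{x_{i+1}}-\phi_i\partial_{x_0}),\qquad\phi_0=0,\qquad\phi_{i+1}=\partial_{x_{i+1}}F_0-g\phi_i,\tag{5.1}$$
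where $\partial_{x_{k+1}}=0$ and $g$ acts as a derivation. In both examples $\partial_{x_i}F_0$ vanishes to second order for $i<k$, and hence so does $\phi_i$. The brackets of $G_1,\dots,\mathcal D^{k-1}G_1$ therefore vanish on the trajectory. By (1.5) the window is $k$-singular.

**EXAMPLE 1 (the exponents).** For $k\ge2$ and $j=0$, take $F_0=x_k^2$ and $F_1=(x_1+t-\frac12)^2$. The solution is optimal because $F\ge0$. For $u=(0,1,0)$ and $p=(1,0,0)$ we have $\Delta=(\sigma-\frac12)^2$ and $|L|=2|\sigma-\frac12|$. So the exponent $2$ cannot be lowered.

In the other cases let $\mu,s,\gamma$ be as in (3.3). Let $\rho(t)$ be smooth, supported in $[0,1]$, with an isolated zero at $\frac12$. Put
$$\ell=\rho^{4(\mu-s)},\qquad h=C\rho^{4\mu}=C\ell^\gamma,\qquad F_0=x_k^2+x_1^4+y^2,\qquad F_1=h+\ell x_{j+1}.$$
By (5.1), $|L|=\ell(\sigma)$ and $\Delta=C\ell(\sigma)^\gamma$ for the same $u,p$. It remains to show that the solution is optimal for large $C$.

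If $T\le2$, then $y(T)=0$ forces $u_2=0$, and $F\ge0$. Let $T>2$, and put
$$E=\int_0^1(x_k^2+x_1^4)\,dt\le2,\qquad H=\max_{[0,1]}|x_{j+1}|,\qquad\delta=\int_0^1u_2\,dt.$$
We claim that $H\le C_1E^{s/(2\mu)}$. For $k=1$ this is the inequality $H^3\le3E$, which follows from $|\dot x_1|\le1$ and $x_1(0)=0$. For $j\ge1$, apply Sobolev's inequality to $x_k$ on intervals of length $\beta\le1$. It gives
$$H\le C_2\big(\beta^{\,j-k+1/2}E^{1/2}+\beta^{\,j-1/4}E^{1/4}\big),$$
and the claim follows on taking $\beta=(E/2)^{1/(4k-3)}$.

Since $\gamma/(\gamma-1)=\mu/s$, Young's inequality gives $F_1\ge-2\sqrt E$ on $[0,1]$ when $C$ is large. Also $F_1=0$ for $t\ge1$, and $y\ge\delta$ on $[1,2]$. Therefore
$$\int_0^TF\,dt\ge E+\delta^2-2\delta\sqrt E\ge0.$$
Thus no exponent in Theorem 2.2 can be lowered.

Now replace $h$ by $C\rho^{4\mu+2}$. The maximum principle still holds. The form $\psi(a)Q$ is nonpositive on every perturbation $v$ with $\psi(a)Av=0$, because the second component of such a $v$ vanishes wherever $\ell\neq0$. Nevertheless, Theorem 2.2 shows that this solution is not optimal.

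**EXAMPLE 2 (the orders).** Take $F_0=(x_k+x_1^2+y)^2$ and $F_1=0$. The solution is optimal, and the hypothesis of (B) holds for $u=(0,1,0)$. By (5.1), $\partial_y\phi_k=2$ at the origin for every $k\ge1$. For $k\ge2$,
$$\phi_k=2(x_k+x_1^2+y)+4(-1)^{k-1}x_1^2.$$
Hence
$$|\psi[\mathcal D^kG_1,G_2]|=2,\qquad|\psi[G_1,[G_1,\mathcal D^kG_1]]|=|4+8(-1)^{k-1}|\ne0\quad(k\ge2).$$
So neither (B), nor (2.3), nor the cubic part of (C) extends to the order $k$.

**EXAMPLE 3 (the set $\Psi^0$).** Consider
$$\dot x=u_1,\qquad\dot y=x^2+u_2-t^2u_3,\qquad\dot x_0=1-x(x^2+u_2)-2t^3u_3,$$
with $|u_1|\le1$ and $0\le u_2,u_3\le1$. Take $\tilde u=0$ on $[0,1]$, starting at the origin. For a trajectory with $y(T)=0$ put
$$\delta=\int_0^T(x^2+u_2)\,dt=\int_0^Tt^2u_3\,dt.$$
Then $\max|x|\le(3\delta)^{1/3}$. Since $0\le u_3\le1$, we also have $\int_0^Tt^3u_3\,dt\ge(3\delta)^{4/3}/4$. Consequently
$$T-x_0(T)\ge-\delta(3\delta)^{1/3}+\tfrac32\delta(3\delta)^{1/3}\ge0,$$
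and the solution is time-optimal.

Here $K=\{x_0<0\}\cup\{x_0=0,\ y\ge0\}$ is not closed, and $\Psi$ consists of the positive multiples of $\psi=dx_0$. For this $\psi$, all Legendre forms in the direction $u_1$ vanish, and $\psi G_2\equiv0$. However,
$$\psi[G_1,G_2]=-1,\qquad\psi[G_1,[G_1,\mathcal DG_1]]=6.$$
Thus both (B) and (C) become false if $\Psi^0$ is replaced by $\Psi$, even when the multiplier is unique up to a positive factor.

## BIBLIOGRAPHY

1. A. A. Agrachev and R. V. Gamkrelidze, *A second order optimality principle for a time-optimal problem*, Math. USSR Sb. **29** (1976), 547–576.
2. A. J. Krener, *The high order maximal principle and its application to singular extremals*, SIAM J. Control Optim. **15** (1977), 256–293.
3. A. A. Milyutin, *On quadratic conditions for an extremum in smooth problems with a finite-dimensional image*, Methods of the Theory of Extremal Problems in Economics, Nauka, Moscow, 1981. (Russian)
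4. A. A. Agrachev and R. V. Gamkrelidze, *The index of extremality and quasi-extremal controls*, Soviet Math. Dokl. **32** (1985).
5. A. A. Agrachev and Yu. L. Sachkov, *Control theory from the geometric viewpoint*, Springer, Berlin, 2004.
6. I. T. Skorodinskii, *Investigation of the third variation of a functional on singular controls*, Differ. Uravn. **16** (1980), 1438–1444. (Russian)
7. A. V. Dmitruk, *Quadratic order conditions of a local minimum for singular extremals in a general optimal control problem*, Proc. Sympos. Pure Math. **64** (1999), 163–198.
8. H. J. Sussmann, *A general theorem on local controllability*, SIAM J. Control Optim. **25** (1987), 158–194.
9. R. M. Bianchini and G. Stefani, *Controllability along a trajectory: a variational approach*, SIAM J. Control Optim. **31** (1993), 900–927.
10. K. Beauchard and F. Marbach, *A unified approach of obstructions to small-time local controllability for scalar-input systems*, arXiv:2205.14114; *Some quartic control results for scalar-input systems*, arXiv:2608.28582.
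11. F. Boarotto, R. Monti and A. Socionovo, *Higher order Goh conditions for singular extremals of corank 1*, arXiv:2202.00300.
12. M. S. Aronna, J. F. Bonnans, A. V. Dmitruk and P. A. Lotito, *Quadratic order conditions for bang-singular extremals*, Numer. Algebra Control Optim. **2** (2012), 511–546.
13. F. Angrisani and F. Rampazzo, *Higher order necessary conditions for optimal controls not ranging in the interior*, arXiv:2505.00790.
14. K.-T. Chen, *Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula*, Ann. of Math. **65** (1957), 163–178.
15. I. Bárány, *A generalization of Carathéodory's theorem*, Discrete Math. **40** (1982), 141–152.
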